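\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{asu}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pb}{\bar p}

\begin{document}
\title{How Heterogeneous Must a Treatment Effect Be under Selection?\\ Ironed Lee Bounds and Their Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instrument for sample selection splits a population into types, and trimming bounds the average treatment effect of each. We ask how unequal these effects must be. We use the threshold-crossing model of Sun, Zhao and Poskitt (2024), with bounded outcomes and any finite instrument, and consider the types observable in both treatment arms. For each feasible average effect, one profile of type effects is least dispersed in the convex order. It is obtained by clipping a constant to ``ironed'' intervals, whose average width equals that of the pooled Lee bounds. This gives the sharp lower bound on the variance of the effects and an exact criterion for a common effect. Our main result is that the ironed intervals also locate the true effects. Suppose that effects differ by at most $\omega$ between types that the instrument cannot separate within an arm. Then the effect of a type with relative share $q$ lies within $\sqrt{W\omega\log(1/q)}$ of its ironed interval, where $W$ is the largest width of a type's trimming bounds. No rule that is not told $\omega$ has a smaller worst-case constant.
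\end{abstract}

\section{Introduction}

Sun, Zhao and Poskitt (2024), henceforth SZP, study the gender wage gap with an instrument that shifts employment but not wages. The instrument divides people into types according to the circumstances in which they would work. SZP bound the gap for each type and argue that it differs across types. This raises two questions. How much heterogeneity do the data force? And how far can the true gaps be from the least heterogeneous gaps that fit the data? A list of intervals does not answer either question in general, because the types draw on the same wage distributions. Every interval may contain zero even though a common gap is impossible.

The intervals come from the trimming argument of Horowitz and Manski (1995), Zhang and Rubin (2003) and Lee (2009). Behaghel et al.\ (2015) narrow such bounds using variation in response rates, and Honor\'e and Hu (2020) narrow them by imposing a constant individual effect. Heiler (2024) lets them vary with observed covariates. Our concern is dispersion across latent types, which depends on the joint identified set.

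Cross and Manski (2002) study the joint set for the component means of a single mixture. Marx (2024) and Tan, Blanchet and Syrgkanis (2026) use rearrangement to obtain sharp bounds on linear functionals of the marginal treatment effect, and Li, Mao and Song (2026) test whether that function is constant. In that model the two arms share their thresholds, so the average effect between consecutive thresholds is identified. Under sample selection each arm has its own thresholds, and the mixtures overlap. Heckman, Smith and Clements (1997) and Kaji and Cao (2023) bound the heterogeneity of individual effects, with both outcome distributions identified for the population of interest.

We obtain three results, all for a finite instrument, bounded outcomes and the types observable in both arms. Firstly, for each feasible average gap, one profile of gaps minimizes every convex measure of dispersion (Theorem \ref{thm:iron}). These profiles arise by clipping a constant to intervals $[\ell_t,u_t]$, which we call ironed bounds. The identified set is a generalized polymatroid, and the existence of least dispersed points in such sets is due to Fujishige (1980), Dutta and Ray (1989) and Tamir (1995). Their description through level sets can be found in Bach (2013). Our contribution at this step is the application to selection, with a direct proof that shows how each wage distribution is shared among the types.

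Secondly, the sharp lower bound on the variance has an asymptotically normal plug-in estimator (Theorem \ref{thm:est}). This requires the bound to be positive, the thresholds to be distinct and the quantile functions to be continuous.

Thirdly, and most importantly, the least heterogeneous profile is close to the truth when the gap varies little between types that are pooled within an arm. At the true average gap, its error across types is sub-Gaussian (Theorem \ref{thm:main}). The scale is the geometric mean of this local variation and the largest width of the trimming bounds, whatever the number and order of the thresholds. The constants cannot be improved by any rule that does not know the local variation (Theorem \ref{thm:opt}). If the employment rates of both arms fill the relevant range, the ironed bounds converge to the true gaps in mean square, although the trimming intervals need not shrink. We know of no earlier result of this kind, either for selection bounds or for least dispersed points of polymatroids. The proof uses a differential inequality for the moment generating function, a device borrowed from Chatterjee (2007).

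The first two results cover the design of SZP, in which every male employment rate exceeds every female rate. The third is informative when the rates of the two arms interleave.

Section 2 sets out the model and derives the ironed bounds. Section 3 treats estimation, and Section 4 treats accuracy. Section 5 gives illustrations and Section 6 concludes. Proofs are in the Appendix.

\section{The Basic Model}

We observe a binary treatment $D$, an instrument $Z$, a selection indicator $S$ and
\[
Y=S\{DY^*(1)+(1-D)Y^*(0)\}.
\]
In SZP, $D=1$ denotes men, $S$ is employment and $Y^*(d)$ is the log wage. We call an average treatment effect a \emph{gap}. With covariates, the analysis applies within each covariate group.

\begin{asu}\label{a1}
$(D,Z)$ is independent of $(Y^*(0),Y^*(1),V)$. The instrument takes finitely many values, and each pair $(d,z)$ has positive probability.
\end{asu}
\begin{asu}\label{a2}
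$S=1[V<h(D,Z)]$ with $V\sim U(0,1)$ and $h\in[0,1]$. Moreover, $\pb=\min_d\max_z h(d,z)>0$.
\end{asu}
\begin{asu}\label{a3}
$Y^*(0)$ and $Y^*(1)$ take values in $[0,R]$.
\end{asu}

The thresholds $h(d,z)=P(S=1\mid D=d,Z=z)$ are identified. SZP take $Z$ binary and impose $h(0,1)\le h(0,0)\le h(1,0)\le h(1,1)$. We allow any order. A \emph{structure} is a specification of $h$ and of the joint law of the variables that satisfies Assumptions \ref{a1}--\ref{a3}.

\subsection{Bands and Types}

The thresholds of arm $d$ cut $[0,\max_z h(d,z))$ into intervals, which we call the \emph{bands} of arm $d$. Bands of different arms count as different even if they coincide as intervals. Put $X_1=Y^*(1)$ and $X_0=-Y^*(0)$. For a band $C$ of arm $d$, the measure
\[
\nu_C(B)=P(X_d\in B,\ V\in C)
\]
has mass $|C|$, the length of $C$. It is identified by differencing the selected outcome distributions at the two ends of $C$, as in Imbens and Rubin (1997). Let $Q_C$ be its quantile function on $(0,|C|)$.

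The thresholds of both arms together cut $[0,\pb)$ into \emph{types}. Let $T$ be the set of types, let $\pi_t$ be the length of type $t$, and let
\[
\tau_t=E[Y^*(1)-Y^*(0)\mid V\in t].
\]
We call $\tau=(\tau_t)_{t\in T}$ the \emph{profile}. Its identified set $\Theta$ consists of the profiles of all structures that generate the observed distribution. For $f\in\mathbb R^T$, write
\[
\av f=\pb^{-1}\sum_t\pi_tf_t,\qquad \|f\|^2=\av{f^2}.
\]

Each type lies in exactly one band of each arm. People with $V\ge\pb$ are never observed in one of the arms, so we keep only the bands that meet $[0,\pb)$. At most one of these extends beyond $\pb$, and we denote its extra piece by $\partial$. In SZP, $T$ consists of Types 1 and 2, and $\partial$ is Type 4.

\subsection{Derivation of the Ironed Bounds}

For $A\subseteq T$, let $\pi(A)$ be its mass and let $\pi(A\cap C)$ be the part of that mass lying in $C$. Define
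\[
L(A)=\sum_C\int_0^{\pi(A\cap C)}Q_C(r)\,dr,\qquad
U(A)=\sum_C\int_{|C|-\pi(A\cap C)}^{|C|}Q_C(r)\,dr,
\]
where the sums run over the bands of both arms. Dividing by $\pi(A)$ gives the sharp trimming bounds on the gap of group $A$. For $A=T$ we call these the \emph{pooled} bounds. For real $s$, define
\begin{equation}\label{eq:H}
H^+(s)=\max_{A\subseteq T}\{L(A)-s\pi(A)\},\qquad
H^-(s)=\max_{A\subseteq T}\{s\pi(A)-U(A)\}.
\end{equation}
The first problem finds the group whose total gap in excess of $s$ has the largest guaranteed value. The \emph{ironed bounds} are
\begin{align*}
\ell_t&=\sup\{s:\ t\text{ belongs to some maximizer for }H^+(s)\},\\
u_t&=\inf\{s:\ t\text{ belongs to some maximizer for }H^-(s)\}.
\end{align*}

\begin{theorem}[Least heterogeneous profile]\label{thm:iron}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] $\Theta=\{\tau: L(A)\le\sum_{t\in A}\pi_t\tau_t\le U(A)\text{ for all }A\subseteq T\}$.
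\item[(b)] We have $\ell\le u$, and both belong to $\Theta$. Their averages $\av\ell$ and $\av u$ are the pooled bounds.
\item[(c)] For every real $\lambda$, the profile $\tau^\lambda_t=\min\{\max\{\lambda,\ell_t\},u_t\}$ belongs to $\Theta$. For each $\tau\in\Theta$, exactly one of these profiles, denoted $\tau^*$, has the same average as $\tau$. It satisfies
\[
\av{\Phi(\tau^*)}\le\av{\Phi(\tau)}\quad\text{for every convex }\Phi:\mathbb R\to\mathbb R.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:var}
Under Assumptions \ref{a1}--\ref{a3}, a common gap $\beta$ fits the data if and only if $\max_t\ell_t\le\beta\le\min_tu_t$. The sharp lower bound on the range of the gaps is $(\max_t\ell_t-\min_tu_t)_+$. The sharp lower bound on their variance is
\[
\sigma^2=\min_\lambda\,\av{(\ell-\lambda)_+^2+(\lambda-u)_+^2}.
\]
\end{corollary}

Each ironed interval lies inside the trimming interval of its type. It need not contain the true gap, and Section 4 bounds the distance by which it can miss.

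\subsection{Computation}

The variational formula of Rockafellar and Uryasev (2000) gives
\begin{equation}\label{eq:RU}
\int_0^qQ_C(r)\,dr=\max_{|y|\le R}\Big\{qy-\int(y-x)_+\,d\nu_C(x)\Big\}.
\end{equation}
The upper sum is likewise the minimum over $y$ of $qy+\int(x-y)_+\,d\nu_C$. Let $C_d(t)$ be the band of arm $d$ containing $t$. Substituting \eqref{eq:RU} into \eqref{eq:H} and maximizing over $A$ first yields
\[
H^+(s)=\max_{(y_C)}\Big\{\sum_t\pi_t\,(y_{C_0(t)}+y_{C_1(t)}-s)_+-\sum_C\int(y_C-x)_+\,d\nu_C(x)\Big\}.
\]
Only overlapping bands interact, so dynamic programming along $[0,\pb)$ replaces the search over subsets. In the design of SZP there is a closed form for any number of instrument values, which explains the word ``ironed''.

\begin{proposition}\label{prop:sep}
Let Assumptions \ref{a1}--\ref{a3} hold, with $h(0,z)\le h(1,z')$ for all $z,z'$. Then $\mu_t=E[Y^*(0)\mid V\in t]$ is identified. List the types in increasing order of $\mu_t$, and let $A_k$ consist of the first $k$. For the $k$th type, $\ell_t$ is the slope on $[\pi(A_{k-1}),\pi(A_k)]$ of the least concave majorant of the points
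\[
(\pi(A_j),L(A_j)),\qquad j=0,\dots,|T|.
\]
Using the decreasing order, $U$ and the greatest convex minorant gives $u_t$.
\end{proposition}

\section{Estimation and Inference}

Estimate $h$, $\pi_t$, $\pb$ and $\nu_C$ by their sample analogues. The estimate $\hat\nu_C$ may be a signed measure. In $\hat L(A)$, band $C$ contributes zero if $A$ misses $C$, and $\int x\,d\hat\nu_C$ if $A$ covers $C$. Otherwise it contributes the sample version of the right side of \eqref{eq:RU}. Define $\hat U(A)$ in the same way from the upper formula.

These estimates give $\hat H^\pm$, $\hat\ell$ and $\hat u$, where $s$ is restricted to $[-R,R]$, $\sup\emptyset=-R$ and $\inf\emptyset=R$. Finally, set
\begin{equation}\label{eq:sig}
\hat\sigma^2=\frac{2}{\hat\pi(T)}\min_{|\lambda|\le R}\Big\{\int_\lambda^R\hat H^+(s)\,ds+\int_{-R}^\lambda\hat H^-(s)\,ds\Big\}.
\end{equation}

\begin{theorem}[Asymptotic properties]\label{thm:est}
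Let Assumptions \ref{a1}--\ref{a3} hold, and take an i.i.d.\ sample of size $n$ from a fixed distribution. Suppose that the thresholds are distinct and lie in $(0,1)$, and that each $Q_C$ is continuous. Then $\hat\ell-\ell$ and $\hat u-u$ are $O_p(n^{-1/2})$. If $\sigma^2>0$, then $\sqrt n(\hat\sigma^2-\sigma^2)$ has a centred normal limit, which the nonparametric bootstrap estimates consistently.
\end{theorem}

Ties in \eqref{eq:H} occur at only finitely many $s$, and integration removes their first-order effect. Thus, when $\sigma^2>0$, the estimator needs no intersection-bounds adjustment of the kind proposed by Chernozhukov, Lee and Rosen (2013). The theorem does not supply a test of $\sigma^2=0$.

\section{Further Assumptions and the Accuracy of the Ironed Bounds}

\subsection{Local Variation of the Gap}

For $f\in\mathbb R^T$, let $\omega(f)$ be the largest value of $|f_t-f_{t'}|$ over pairs of types that share a band.

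\begin{asu}\label{a4}
The true profile satisfies $\omega(\tau)\le\omega$.
\end{asu}

This restricts only the gap. Wage levels may vary across types in any way. If $E[Y^*(1)-Y^*(0)\mid V=v]$ is $\Lambda$-Lipschitz and no band is longer than $\Delta$, one can take $\omega=\Lambda\Delta$. In the design of Proposition \ref{prop:sep}, all types share one band, so $\omega(\tau)$ is the whole range of the gaps and this section adds little.

\subsection{Bounds under Assumption \ref{a4}}

Let $w_t=[U(\{t\})-L(\{t\})]/\pi_t$ be the width of the trimming interval of type $t$, and let $W=\max_tw_t$. Both are identified, and $W\le2R$.

\begin{theorem}[Accuracy]\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold. Let $\tau$ be the true profile and let $\tau^*$ be the least heterogeneous profile with the same average.
\begin{enumerate}
\item[(a)] Under Assumption \ref{a4}, for every real $\theta$,
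\[
\av{\exp\{\theta(\tau^*-\tau)\}}\le\exp(\theta^2W\omega/4).
\]
\item[(b)] Under Assumption \ref{a4}, for every type $t$,
\begin{equation}\label{eq:point}
|\tau_t^*-\tau_t|\le\varepsilon_t:=\sqrt{W\omega\log(\pb/\pi_t)}.
\end{equation}
Consequently $\ell_t-\varepsilon_t\le\tau_t\le u_t+\varepsilon_t$.
\item[(c)] For every $f\in\mathbb R^T$, we have $\|\tau^*-\tau\|\le\|f-\tau\|+\sqrt{\av w\,\omega(f)/2}$. In particular, under Assumption \ref{a4},
\begin{equation}\label{eq:ms}
\|\tau^*-\tau\|\le\sqrt{\av w\,\omega/2}.
\end{equation}
\end{enumerate}
\end{theorem}

The intervals in (b) do not require knowledge of the true average. Their margins depend on the share of a type only through its logarithm. By comparison, the mean-square bound \eqref{eq:ms} alone would give a margin proportional to $(\pb/\pi_t)^{1/2}$. Part (c) resembles the basic inequalities used for total variation estimators (Mammen and van de Geer, 1997), but here there is no tuning parameter. It also gives consistency without smoothness.

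\begin{corollary}\label{cor:rich}
Fix the law of $(Y^*(0),Y^*(1),V)$. Consider a sequence of instruments satisfying Assumptions \ref{a1}--\ref{a3}, along which $\pb$ is bounded away from zero and the largest band length $\Delta$ tends to zero. Then $\|\ell-\tau\|$, $\|u-\tau\|$ and $\|\tau-\av\tau\|^2-\sigma^2$ all tend to zero.
\end{corollary}

\subsection{Optimality of the Constants}

We do not claim that the intervals in Theorem \ref{thm:main}(b) are sharp for every observed distribution. The constants are, however, exact in the worst case. By a \emph{rule} we mean any map from the observed distribution and the true average gap to a profile.

\begin{theorem}[Optimality]\label{thm:opt}
Let $c<1$. No rule can replace $\tau^*$ in \eqref{eq:point}, with the right side multiplied by $c$, so that the inequality holds for all $\omega\ge0$ and all structures satisfying Assumptions \ref{a1}--\ref{a4}. The same is true of \eqref{eq:ms}. If the rule may also depend on $\omega$, both statements hold for $c<1/2$. These conclusions remain valid if outcomes are restricted to be binary and $h(1,z)\ge h(0,z)$ for all $z$.
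\end{theorem}

\section{Illustrations}

\paragraph{Two types.} In the design of SZP, either of Types 1 and 2 can take the bottom of the male wage distribution while the other takes the top. The smallest possible difference between their gaps is therefore the distance between their intervals. For the highest predicted-wage group in 2013, SZP report $[0.000,0.424]$ and $[0.873,3.795]$. The estimated minimum difference is $0.449$, although their confidence intervals overlap.

\paragraph{Four types.} With more types, comparing intervals is no longer enough. Let $h(1,z)=0.8$ for all $z$, and let $h(0,z)$ take the values $0.2$, $0.4$, $0.6$ and $0.8$. Let the outcomes of working men be uniform on $[0,8]$, and let the female means be as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
Type, in order of $V$ & first & second & third & fourth\\ \hline
Female mean $\mu_t$ & $1$ & $7$ & $1$ & $7$\\
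Trimming bounds for the type & $[0,6]$ & $[-6,0]$ & $[0,6]$ & $[-6,0]$\\
Bounds for this and all earlier types pooled & $[0,6]$ & $[-2,2]$ & $[0,2]$ & $[0,0]$\\
Ironed bounds, $\ell_t=u_t$ & $1$ & $-1$ & $1$ & $-1$\\ \hline
\end{tabular}
\end{center}
Every type's trimming interval contains zero, as do the Lee bounds at every instrument value. Yet no common gap fits the data, and the variance of the gaps is at least one.

\paragraph{Interleaved rates.} Take types $j=-N,\dots,N$ of equal mass. Let the pairs $\{j,j+1\}$ be bands of the two arms alternately, and let each end type form a band by itself in its remaining arm. Let outcomes be binary, with means $(1+\tau_j)/2$ for men and $(1-\tau_j)/2$ for women, where $\tau_j=j/(2N)$.

Every band has a mean $m\in[1/4,3/4]$. Half of such a band can have any mean in $[(2m-1)_+,\min\{1,2m\}]$. Hence, for every $N$, the trimming interval of each interior type contains zero and has width at least one. In contrast, $\ell=u$, and \eqref{eq:ms} gives $\|\ell-\tau\|\le(2N)^{-1/2}$.

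\section{Conclusion}

In a threshold-crossing selection model with a finite instrument and bounded outcomes, the ironed bounds describe exactly the least heterogeneity that the data allow among the types observable in both arms. When the gap varies little within bands, they also approximate each type's gap, with an optimal worst-case constant. We have not imposed the mean dominance assumptions of SZP. Combining those restrictions with ironing, and conducting inference as the number of types grows, are left open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bach, F. (2013). Learning with submodular functions: A convex optimization perspective. \emph{Foundations and Trends in Machine Learning} 6, 145--373.

Behaghel, L., B. Cr\'epon, M. Gurgand and T. Le Barbanchon (2015). Please call again: Correcting nonresponse bias in treatment effect models. \emph{Review of Economics and Statistics} 97, 1070--1080.

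Chatterjee, S. (2007). Stein's method for concentration inequalities. \emph{Probability Theory and Related Fields} 138, 305--321.

Chernozhukov, V., S. Lee and A. Rosen (2013). Intersection bounds: Estimation and inference. \emph{Econometrica} 81, 667--737.

Cross, P. and C. Manski (2002). Regressions, short and long. \emph{Econometrica} 70, 357--368.

Dutta, B. and D. Ray (1989). A concept of egalitarianism under participation constraints. \emph{Econometrica} 57, 615--635.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Mathematics of Operations Research} 5, 186--196.

Heckman, J., J. Smith and N. Clements (1997). Making the most out of programme evaluations and social experiments. \emph{Review of Economic Studies} 64, 487--535.

Heiler, P. (2024). Heterogeneous treatment effect bounds under sample selection with an application to the effects of social media on political polarization. \emph{Journal of Econometrics} 244.

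Honor\'e, B. and L. Hu (2020). Selection without exclusion. \emph{Econometrica} 88, 1007--1029.

Horowitz, J. and C. Manski (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica} 63, 281--302.

Imbens, G. and D. Rubin (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Review of Economic Studies} 64, 555--574.

Kaji, T. and J. Cao (2023). Assessing heterogeneity of treatment effects. arXiv:2306.15048.

Lee, D. (2009). Training, wages, and sample selection: Estimating sharp bounds on treatment effects. \emph{Review of Economic Studies} 76, 1071--1102.

Li, Y., M. Mao and X. Song (2026). Testing for essential heterogeneity in the marginal treatment effects model. arXiv:2610.34198.

Mammen, E. and S. van de Geer (1997). Locally adaptive regression splines. \emph{Annals of Statistics} 25, 387--413.

Marx, P. (2024). Sharp bounds in the latent index selection model. \emph{Journal of Econometrics} 238. arXiv:2012.02390.

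Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. \emph{Journal of Risk} 2, 21--41.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. \emph{Annals of Operations Research} 30, 169--186.

Sun, X., X. Zhao and D. S. Poskitt (2024). Partially identified heterogeneous treatment effect with selection: An application to gender gaps. arXiv:2410.01159.

Tamir, A. (1995). Least majorized elements and generalized polymatroids. \emph{Mathematics of Operations Research} 20, 583--589.

Tan, J., J. Blanchet and V. Syrgkanis (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.

van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Zhang, J. and D. Rubin (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by ``death''. \emph{Journal of Educational and Behavioral Statistics} 28, 353--368.
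\par}

\appendix
\section{Proofs}

\subsection{Observable Distributions and Allocations}

The \emph{pieces} of a band are the types it contains, together with $\partial$ if it contains $\partial$. An \emph{allocation} writes each $\nu_C$ as a sum of nonnegative measures $\nu_{C,t}$, one for each piece $t$, where $\nu_{C,t}$ has mass $|t|$. Put $x_{C,t}=\int x\,d\nu_{C,t}$. The allocation \emph{generates} the profile given by
\[
\pi_t\tau_t=x_{C_0(t),t}+x_{C_1(t),t}.
\]

\begin{lemma}\label{lem:alloc}
$\Theta$ is the set of profiles generated by allocations, and it is convex and compact. In any allocation, a set $J$ of pieces of $C$ with total mass $q$ satisfies
\begin{equation}\label{eq:trim}
\int_0^qQ_C\ \le\ \sum_{t\in J}x_{C,t}\ \le\ \int_{|C|-q}^{|C|}Q_C.
\end{equation}
The left inequality is an equality if, for some $y$, the measures of the pieces in $J$ are carried by $(-\infty,y]$ and the others by $[y,\infty)$. The symmetric statement holds on the right.
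\end{lemma}

\begin{proof}
A structure that fits the data gives the allocation $\nu_{C,t}=P(X_d\in\cdot\,,V\in t)$, where $d$ is the arm of $C$.

Conversely, take an allocation and draw $V$ uniformly. Given $V$, draw $X_0$ and $X_1$ independently as follows. If $V$ lies in piece $t$ of a band $C$ of arm $d$, then $X_d$ has law $\nu_{C,t}/|t|$. If $V$ lies in a discarded band $C$ of arm $d$, then $X_d$ has law $\nu_C/|C|$. Otherwise $X_d=0$. Draw $(D,Z)$ independently from its observed law. This structure reproduces all thresholds and all band measures, and hence the observed distribution.

The set of allocations is convex and weakly compact, and the generated profile is linear and continuous in the allocation. So $\Theta$ is convex and compact.

Finally, let $0\le\rho\le\nu_C$ have mass $q$. For every $y$,
\[
\int x\,d\rho=qy-\int(y-x)\,d\rho\ \ge\ qy-\int(y-x)_+\,d\nu_C.
\]
Equality holds exactly when $\rho$ is carried by $(-\infty,y]$ and $\nu_C-\rho$ by $[y,\infty)$. The lowest part of $\nu_C$ of mass $q$ has this property when $y$ is a $q$-quantile. This proves \eqref{eq:RU}, the left inequality and its equality case. Reflection gives the right side.
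\end{proof}

Summing \eqref{eq:trim} over bands shows that $L(A)\le\sum_A\pi_t\tau_t\le U(A)$ on $\Theta$. These bounds are attained by giving $A$ the lowest, or the highest, part of every band.

\begin{lemma}[Sorting]\label{lem:sort}
Let $a\in\mathbb R^T$, and let $\tau$ minimize $\sum_t\pi_t(\tau_t-a_t)^2$ over $\Theta$. Put $r_t=\tau_t-a_t$ and $r_\partial=0$. Take any allocation generating $\tau$, any band $C$ and any real $s$. Then the set of pieces of $C$ with $r_t>s$ attains the lower bound in \eqref{eq:trim}, and the set with $r_t<s$ attains the upper bound.
\end{lemma}

\begin{proof}
Let $t,t'$ be pieces of $C$ with $r_t>r_{t'}$. Suppose that $\nu_{C,t}$ charges $(y,\infty)$ and $\nu_{C,t'}$ charges $(-\infty,y)$ for some $y$. Normalize these two restrictions to probability measures, and let $g>0$ be the difference of their means. Exchange $\epsilon$ times these measures between $t$ and $t'$. For small $\epsilon>0$ this gives another allocation, and the objective changes by
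\[
-2\epsilon g(r_t-r_{t'})+O(\epsilon^2)<0.
\]
The formula also holds when one piece is $\partial$, since $\partial$ does not enter the objective and $r_\partial=0$. This contradicts minimality. Hence the support of $\nu_{C,t}$ lies weakly below that of $\nu_{C,t'}$, and the equality cases of Lemma \ref{lem:alloc} apply.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iron}}

\emph{Part (a).} Necessity was shown above. Let $a$ satisfy the inequalities, and take $\tau$ and $r$ as in Lemma \ref{lem:sort}. For $A=\{t\in T:r_t>0\}$, that lemma gives
\[
\sum_A\pi_t\tau_t=L(A)\le\sum_A\pi_ta_t,
\]
so $A$ is empty. The set $\{r_t<0\}$ is empty in the same way. Thus $a=\tau\in\Theta$.

\emph{Part (b).} For now, define $\tau^\lambda$ as the minimizer of $\sum_t\pi_t(\tau_t-\lambda)^2$ over $\Theta$. Let $s\ge\lambda$. The pieces with $r_t>s-\lambda$ exclude $\partial$, so Lemma \ref{lem:sort} gives
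\begin{equation}\label{eq:tight}
\sum_{t:\,\tau_t^\lambda>s}\pi_t\tau_t^\lambda=L(\{\tau^\lambda>s\}).
\end{equation}
For every $A\subseteq T$ and $\tau\in\Theta$,
\[
L(A)-s\pi(A)\le\sum_A\pi_t(\tau_t-s)\le\sum_t\pi_t(\tau_t-s)_+.
\]
By \eqref{eq:tight}, equality holds throughout for $\tau=\tau^\lambda$ and $A=\{\tau^\lambda>s\}$. Therefore
\begin{equation}\label{eq:plus}
H^+(s)=\sum_t\pi_t(\tau^\lambda_t-s)_+=\min_{\tau\in\Theta}\sum_t\pi_t(\tau_t-s)_+\qquad(s\ge\lambda).
\end{equation}
The same chain shows that every maximizer $A$ for $H^+(s)$ satisfies
\begin{equation}\label{eq:sand}
\{\tau^\lambda>s\}\subseteq A\subseteq\{\tau^\lambda\ge s\}\qquad(s\ge\lambda).
\end{equation}
It follows that $\ell_t=\tau_t^\lambda$ if $\tau_t^\lambda>\lambda$, and that $\ell_t\le\lambda$ otherwise. In other words, $\max\{\tau_t^\lambda,\lambda\}=\max\{\ell_t,\lambda\}$.

The symmetric argument gives $\min\{\tau_t^\lambda,\lambda\}=\min\{u_t,\lambda\}$ and
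\begin{equation}\label{eq:minus}
H^-(s)=\sum_t\pi_t(s-\tau^\lambda_t)_+=\min_{\tau\in\Theta}\sum_t\pi_t(s-\tau_t)_+\qquad(s\le\lambda).
\end{equation}
If $u_t<\lambda<\ell_t$, then $\tau_t^\lambda$ would lie both above and below $\lambda$. So $\ell\le u$, and the two identities give the clipping formula in (c).

All profiles in $\Theta$ take values in $[-R,R]$. For $\lambda<-R$ we therefore have $\tau^\lambda=\ell$, and \eqref{eq:tight} with $s=\lambda$ gives $\av\ell=L(T)/\pb$. Likewise $u\in\Theta$ and $\av u=U(T)/\pb$.

\emph{Part (c).} Each coordinate of $\tau^\lambda$ is continuous and nondecreasing in $\lambda$. Hence each average between $\av\ell$ and $\av u$ belongs to exactly one such profile. Let $\tau^*=\tau^\lambda$ have the same average as $\tau$. We claim that
\[
\av{(\tau^*-s)_+}\le\av{(\tau-s)_+}\quad\text{for every }s.
\]
For $s\ge\lambda$ this is \eqref{eq:plus}. For $s\le\lambda$ it follows from \eqref{eq:minus}, the identity $(x-s)_+=(s-x)_++x-s$ and the equality of the averages. On a finite set, any convex function equals an affine function plus a nonnegative combination of functions $(x-s)_+$. This proves (c). \qed

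\medskip
Taking $\lambda$ sufficiently small in \eqref{eq:plus} and sufficiently large in \eqref{eq:minus} shows that, for every $s$,
\begin{equation}\label{eq:Hl}
H^+(s)=\sum_t\pi_t(\ell_t-s)_+,\qquad H^-(s)=\sum_t\pi_t(s-u_t)_+.
\end{equation}
By \eqref{eq:tight} and \eqref{eq:sand}, $\{\ell>s\}$ is the smallest maximizer for $H^+(s)$. It is the only maximizer unless $s$ is a value of $\ell$. The same holds for $\{u<s\}$ and $H^-(s)$.

\subsection{Proofs of Corollary \ref{cor:var} and Proposition \ref{prop:sep}}

The constant profile $\beta$ lies in $\Theta$ exactly when $\tau^\beta=\beta$, that is, when $\ell\le\beta\le u$. The variance of $\tau$ is $\min_\lambda\|\tau-\lambda\|^2$. Minimizing over $\tau\in\Theta$ first gives $\min_\lambda\|\tau^\lambda-\lambda\|^2=\sigma^2$.

By \eqref{eq:plus}, \eqref{eq:minus} and \eqref{eq:Hl}, every $\tau\in\Theta$ has $\max\tau\ge\max\ell$ and $\min\tau\le\min u$. If $\min u<\lambda<\max\ell$, then $\tau^\lambda$ attains both values. If there is no such $\lambda$, a constant profile is feasible. This proves the corollary. \qed

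\medskip
Under the condition of the proposition, every type is a band of arm 0, so $\mu_t$ is identified. All types lie in a single band $C$ of arm 1. By \eqref{eq:RU},
\[
L(A)-s\pi(A)=\max_y\Big\{\sum_A\pi_t(y-\mu_t-s)-\int(y-x)_+\,d\nu_C\Big\}.
\]
Let $y$ attain this maximum for $A=\{\ell>s\}$. The pair $(A,y)$ then maximizes the expression in braces jointly. Hence $\{t:\mu_t<y-s\}$ is contained in $A$ and is also a maximizer for $H^+(s)$. Since $A$ is the smallest maximizer, the two sets coincide.

Thus $\{\ell>s\}=A_k$, where $k$ is the smallest index maximizing $L(A_k)-s\pi(A_k)$. This index is the number of segments on which the least concave majorant has slope greater than $s$. As this holds for every $s$, the slopes are the values of $\ell$. The argument for $u$ is symmetric. \qed

\subsection{Proof of Theorem \ref{thm:est}}

The estimated thresholds have the correct order with probability tending to one, so we may treat the order as known. We use two standard facts. The maximum functional on $C[-R,R]$ is Hadamard differentiable at any function with a unique maximizer (Shapiro, 1991). A Hadamard differentiable map of an empirical measure indexed by a Donsker class is asymptotically Gaussian, and the bootstrap is consistent for it (van der Vaart and Wellner, 1996, Section 3.9).

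Let $\xi$ collect all $\pi_t$, $L(A)$ and $U(A)$. Its estimator is built from sample means of
\[
1,\quad S,\quad SX_d,\quad S(y-X_d)_+,\quad S(X_d-y)_+\qquad(|y|\le R),
\]
each multiplied by $1[D=d,Z=z]$. These functions are bounded and Lipschitz in $y$, so they form a Donsker class. For $0<q<|C|$, the maximizers in \eqref{eq:RU} are the $q$-quantiles of $\nu_C$. There is only one, because $Q_C$ is continuous. The same applies to the upper formula. So $\hat\xi$ is a Hadamard differentiable function of the empirical measure. In particular,
\[
\eta=\max_A\{|\hat L(A)-L(A)|+R|\hat\pi(A)-\pi(A)|\}=O_p(n^{-1/2}).
\]

If $A$ is a maximizer for $\hat H^+(s)$ and $|s|\le R$, then
\[
\sum_A\pi_t(\ell_t-s)\ge L(A)-s\pi(A)\ge H^+(s)-2\eta.
\]
By \eqref{eq:Hl}, this implies $\pi_t(s-\ell_t)\le2\eta$ for $t\in A$ and $\pi_t(\ell_t-s)\le2\eta$ for $t\notin A$. Hence $|\hat\ell_t-\ell_t|\le2\eta/\pi_t$. The argument for $\hat u$ is the same.

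Let $F(\lambda,\xi)$ be twice the expression in braces in \eqref{eq:sig}, computed from $\xi$. At the true $\xi$, equation \eqref{eq:Hl} gives
\[
F(\lambda,\xi)=\sum_t\pi_t\{(\ell_t-\lambda)_+^2+(\lambda-u_t)_+^2\}.
\]
The functions $H^\pm(s)$ are Lipschitz in $\xi$, uniformly over $|s|\le R$. For all but finitely many $s$ they have a unique maximizer, and so are linear in $\xi$ near the true value. By dominated convergence, $\xi\mapsto F(\cdot,\xi)$ is differentiable there as a map into $C[-R,R]$.

If $\sigma^2>0$, then $\min u<\max\ell$. Every $\lambda$ is then below $\max\ell$ or above $\min u$. So $F(\cdot,\xi)$ is strictly convex and has a unique minimizer, which lies in $[-R,R]$. The chain rule and the two facts above complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Take allocations generating $\tau$ and $\tau^*=\tau^\lambda$, with totals $x_{C,t}$ and $x^*_{C,t}$. Put $\delta_{C,t}=x^*_{C,t}-x_{C,t}$ and $e=\tau^*-\tau$. For each type, the definitions and \eqref{eq:trim} give
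\begin{equation}\label{eq:delta}
\sum_{C\supseteq t}\delta_{C,t}=\pi_te_t,\qquad\sum_{C\supseteq t}|\delta_{C,t}|\le\pi_tw_t.
\end{equation}

\emph{An inequality within each band.} The $\delta_{C,t}$ sum to zero over the pieces of each band. If $\partial$ is present, summing over all bands and using $\av e=0$ shows that $\delta_{C,\partial}=0$. So the $\delta_{C,t}$ sum to zero over the types of each band. From here on, $t$ ranges over types only.

By Lemma \ref{lem:sort}, the starred allocation gives the pieces with $r_t>s-\lambda$ their smallest possible total. Since $\delta_{C,\partial}=0$, it does not matter whether $\partial$ is among them. Thus, for every real $s$,
\[
\sum_{t\subseteq C,\ \tau^*_t>s}\delta_{C,t}\le0.
\]
On a finite set, a nondecreasing function is a constant plus a nonnegative combination of indicators $1[\,\cdot>s]$. Therefore
\begin{equation}\label{eq:key}
\sum_{t\subseteq C}\delta_{C,t}\,g(\tau_t^*)\le0\quad\text{for every band $C$ and every nondecreasing $g$.}
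\end{equation}
Note that $g$ may be chosen differently in each band.

\emph{Part (a).} By Assumption \ref{a4}, each band has a number $c_C$ with $|\tau_t-c_C|\le\omega/2$ for all $t\subseteq C$. Fix $\theta$, and put
\[
\alpha=|\theta|\omega/2,\qquad\phi_t=\exp(\theta e_t),\qquad g_C(x)=\frac{\exp\{\theta(x-c_C)\}}{\cosh\alpha}.
\]
For $t\subseteq C$,
\[
\frac{g_C(\tau^*_t)}{\phi_t}=\frac{\exp\{\theta(\tau_t-c_C)\}}{\cosh\alpha}\in[1-\tanh\alpha,\ 1+\tanh\alpha].
\]
Hence $|\phi_t-g_C(\tau_t^*)|\le\alpha\phi_t$. The function $\theta g_C$ is nondecreasing for either sign of $\theta$. So \eqref{eq:delta} and \eqref{eq:key} give
\begin{align*}
\theta\sum_t\pi_te_t\phi_t
&=\theta\sum_C\sum_{t\subseteq C}\delta_{C,t}\phi_t
\ \le\ \theta\sum_C\sum_{t\subseteq C}\delta_{C,t}\{\phi_t-g_C(\tau^*_t)\}\\
&\le|\theta|\alpha\sum_t\pi_tw_t\phi_t
\ \le\ \frac{\theta^2W\omega}{2}\sum_t\pi_t\phi_t.
\end{align*}
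With $K(\theta)=\log\av{\exp(\theta e)}$, this reads $\theta K'(\theta)\le\theta^2W\omega/2$. Since $K(0)=0$,
\[
K(\theta)=\int_0^1\theta K'(r\theta)\,dr\le\int_0^1\frac{r\theta^2W\omega}{2}\,dr=\frac{\theta^2W\omega}{4}.
\]

\emph{Part (b).} Keep only the term for type $t$ in (a), and use both signs of $\theta$. For every $\theta>0$,
\[
|e_t|\le\frac{\log(\pb/\pi_t)}{\theta}+\frac{\theta W\omega}{4}.
\]
The infimum over $\theta$ is $\varepsilon_t$. The interval follows from $\ell\le\tau^*\le u$.

\emph{Part (c).} Now choose $c_C$ with $|f_t-c_C|\le\omega(f)/2$ on $C$, and apply \eqref{eq:key} with $g(x)=x-c_C$. This gives
\[
\av{e(\tau^*-f)}\le\pb^{-1}\sum_C\sum_{t\subseteq C}\delta_{C,t}(c_C-f_t)\le\av w\,\omega(f)/2.
\]
Hence
\[
\|e\|^2=\av{e(\tau^*-f)}+\av{e(f-\tau)}\le\av w\,\omega(f)/2+\|e\|\,\|f-\tau\|.
\]
Solving this quadratic inequality proves the first claim, and $f=\tau$ gives \eqref{eq:ms}. \qed

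\subsection{Proof of Corollary \ref{cor:rich}}

Fix $\eta>0$. Choose a Lipschitz function within $\eta$ of $E[Y^*(1)-Y^*(0)\mid V=\cdot\,]$ in $L^2(0,1)$. Let $\Lambda$ be its Lipschitz constant and let $f$ be its vector of type averages. Then $\|f-\tau\|\le\eta/\sqrt{\pb}$ by Jensen's inequality, and $\omega(f)\le\Lambda\Delta$. Theorem \ref{thm:main}(c) gives
\[
\|\tau^*-\tau\|\le\eta/\sqrt{\pb}+\sqrt{R\Lambda\Delta}.
\]
Since $\eta$ is arbitrary, $\|\tau^*-\tau\|\to0$.

Only the band containing $\partial$ contributes to $U(T)-L(T)$, so $\av{u-\ell}\le R\Delta/\pb$. As $0\le u-\ell\le2R$, it follows that $\|u-\ell\|\to0$. The distance from $\tau$ to the profiles between $\ell$ and $u$ therefore tends to zero uniformly. These profiles include $\ell$, $u$ and a profile with variance $\sigma^2$. \qed

\subsection{Proof of Theorem \ref{thm:opt}}

We construct two structures with the same observed distribution. One has zero gap, and the other nearly attains the bounds.

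\emph{The design.} Let $N$ be even. Divide $[0,\pb)$, with $\pb=1/2$, into consecutive types $j=-N,\dots,N$ with masses
\[
\pi_j=\pi_0\prod_{i=0}^{|j|-1}(1-i/N).
\]
For $-N\le j<N$, let $\{j,j+1\}$ be a band of arm 1 if $j$ is even and a band of arm 0 if $j$ is odd. Add the band $\{-N\}$ to arm 0 and the band $\{N\}$ to arm 1. Each arm has $N+1$ bands. Let $Z$ take $N+1$ values, and let $h(d,z)$ be the right end of the $z$th band of arm $d$. Then $h(1,z)\ge h(0,z)$.

Put $a_j=\min\{1,1+j/N\}$ and $b_j=\min\{1,1-j/N\}$. Checking $j\ge0$ and $j<0$ separately gives
\begin{equation}\label{eq:bal}
a_j-b_j=j/N,\qquad a_{-N}=b_N=0,\qquad\pi_jb_j=\pi_{j+1}a_{j+1}.
\end{equation}

\emph{The two structures.} Outcomes are binary. The means of $(Y^*(1),Y^*(0))$ in type $j$ are:
\begin{center}
\begin{tabular}{lccc}
\hline
& $j$ even & $j$ odd & gap\\ \hline
Structure I & $(0,0)$ & $(1,1)$ & $0$\\
Structure II & $(b_j,a_j)$ & $(1-a_j,1-b_j)$ & $-j/N$\\ \hline
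\end{tabular}
\end{center}
By \eqref{eq:bal}, a band $\{j,j+1\}$ of arm 1 has outcome total $\pi_{j+1}$ in both structures. A band $\{j,j+1\}$ of arm 0 has outcome total $\pi_j$ in both. The two end bands have total zero in both. Since outcomes are binary, the structures generate the same observed distribution. Both have average gap zero, and $\av w\le W\le2$.

\emph{The size of the gaps.} Let $\tau$ be the profile of Structure II, and put $\omega=\omega(\tau)=1/N$. Summation by parts with \eqref{eq:bal} gives
\[
\sum_j\pi_j\tau_j^2=\sum_j\pi_j(a_j-b_j)\frac jN=\frac1N\sum_j\pi_jb_j.
\]
Since $1-|\tau_j|\le b_j\le1$, we obtain $(1-\|\tau\|)/N\le\|\tau\|^2\le1/N$. As $N\to\infty$, therefore,
\begin{equation}\label{eq:low1}
\|\tau\|=(1+o(1))\sqrt\omega\ \ge\ (1-o(1))\sqrt{\av w\,\omega/2}.
\end{equation}

Next take $j=\lceil N^{3/4}\rceil$. Then
\[
\log(\pi_0/\pi_j)=-\sum_{i<j}\log(1-i/N)=(1+o(1))\frac{j^2}{2N},
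\]
which is of order $\sqrt N$. Also $0\le\log(\pb/\pi_0)\le\log(2N+1)$. Hence
\begin{equation}\label{eq:low2}
|\tau_j|=\frac jN=(1+o(1))\sqrt{2\omega\log(\pb/\pi_j)}\ \ge\ (1-o(1))\,\varepsilon_j.
\end{equation}

\emph{Conclusion.} A rule returns the same profile in the two structures. Suppose that it satisfies either inequality, with factor $c$, for all $\omega\ge0$. Structure I satisfies Assumption \ref{a4} with $\omega=0$, so the rule must return zero. In Structure II, inequality \eqref{eq:low1} or \eqref{eq:low2} then forces $c\ge1$.

If the rule may depend on $\omega$, give it $\omega=1/N$, which is valid in both structures. By the triangle inequality, its error in one of them is at least half the distance between their profiles. This forces $c\ge1/2$. \qed

\end{document}
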